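# How Much Must an Efficient Fair Classifier Abstain? Exact Computational Thresholds for Fairness without Harm

Claude

*Autonomous unpublished manuscript*

## Abstract

Yin et al. ask for a deterministic classifier that is fair, rarely abstains, and keeps every group's error close to that of a baseline. We determine which guarantees of this kind can be delivered in polynomial time. Our main theorem covers any finite set of decisions and any system of linear constraints on group confusion tables, under a mild nondegeneracy condition. It shows that one procedure is optimal unless P = NP: compute a randomized classifier, then pass its probabilities through a fixed lookup table. Improving on this procedure by any constant is NP-hard, even when a deterministic classifier meets the benchmark exactly. The guarantee also holds on unseen data.

For Equal Opportunity and Equalized Odds we find the threshold in closed form. Suppose a perfectly fair, harmless classifier with error rates $e$ exists and never abstains. To keep every group's error within a factor $1+\eta<2$ of its baseline, an efficient algorithm must in the worst case allow an abstention rate and a disparity of $e(1+1/\eta)$. This amount suffices.

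## 1 Introduction

A classifier that can pass cases to a human has more room to be both fair and accurate, but human time is limited. Yin et al. [1] made this tension precise. They seek a deterministic function of the features that has disparity at most $\varepsilon$, abstains on at most a fraction $\delta$ of each group, and multiplies no group's error by more than $1+\eta$. Their theoretical question is how large $\delta$ must be, given $\varepsilon$ and $\eta$.

They answer it for an integer program that decides each training example separately, with its label in hand. Under Equal Opportunity and Equalized Odds that program is always feasible. The deployed classifier is a network fitted to the program's output, and they study the loss in this step only empirically. This leaves open what an efficient method can guarantee for the deployed classifier. We prove three results.

- **An Optimal Procedure for All Linear Constraints.** Every specification has a number $\mathsf R^*$, its *rounding value*. Violation $\mathsf R^*+\gamma$ is attainable in polynomial time, and violation $\mathsf R^*-\gamma$ is NP-hard, for every $\gamma>0$ (Theorem 4.1).
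- **A Guarantee at Test Time.** The same value is reached on the population, from samples and a cost-sensitive classification oracle (Theorem 4.2).
- **The Required Abstention Rate.** For the constraints of [1], the threshold is governed by the single quantity $e(1+1/\eta)$ (Theorems 4.3 and 4.4).

| Work | Output | Constraints | Computational lower bound |
|---|---|---|---|
| Yin et al. [1] | Deterministic; guarantee for the label-aware program | Parity, abstention, no harm | None |
| Agarwal et al. [7] | Randomized | Linear | None |
| Larsen et al. [9] | Deterministic, if groups share one label distribution given $x$ | Worst-group error | Inverse-polynomial gap |
| This work | Deterministic | Linear | Matches the algorithm |

*Table 1: Comparison with the closest results.*

The lower bounds are worst-case. They use many groups whose members share feature values, and they rely on the requirement in [1] that equal features receive equal decisions.

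### 1.1 Related Work

**Fair Abstention.** Rejecting near the decision boundary goes back to Chow [2], and rejecting when an ensemble is divided appears in [3]. Schreuder and Chzhen [4] find the optimal group-aware rule under Demographic Parity. Casacuberta and Kanade [5] obtain multigroup guarantees from calibration. Kalan et al. [6] give minimax rates under class-conditional error constraints. These works do not determine a computational threshold.

**Derandomization.** Randomized fair classifiers can be learned from a cost-sensitive oracle [7], and our first stage is that method. Hashing makes them deterministic when no feature value is heavy [8]. Deterministic multicalibration is also achievable [10]. The closest result is due to Larsen, Montasser and Zhivotovskiy [9], who show that deterministically minimizing the worst group's error to inverse-polynomial accuracy is hard. We find the exact constant threshold, for general constraints and with abstention.

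**Promise Constraint Satisfaction.** Our reduction uses the standard long-code construction of this area [11, 12]. Rounding a linear program by regions is studied in [13]. Dichotomies are known for symmetric Boolean templates [14] and for Boolean templates whose polymorphisms are linear threshold functions [15]. The latter, like our proof, separates functions with a heavy coefficient from those without one. We assume no representation by coefficients, and instead extract one by duality, over arbitrary finite domains.

The principle that rounding gaps equal hardness thresholds was established through Unique Games by Raghavendra [16] and Kumar et al. [17] for other classes of problems. Our version has perfect completeness and needs only Label Cover.

## 2 Preliminaries and Overview

There are $k$ groups. Group $z$ is a distribution $\mathcal D_z$ of pairs $(x,y)\in\mathcal X\times\{0,1\}$. A baseline $h:\mathcal X\to\{0,1\}$ has error $e_z$ on group $z$.

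A classifier is a map $f:\mathcal X\to\{0,1,\bot\}$, where $\bot$ means abstention. This is equivalent to the abstention and flip functions of [1]. Write $a_z=\Pr_z[f=\bot]$ and $w_z=\Pr_z[f=1-y]$. The constraints of [1] are

$$
\text{disparity}(f)\le\varepsilon,\qquad a_z\le\delta,\qquad w_z\le(1+\eta)\,e_z\,(1-a_z)\quad\text{for all }z. \tag{1}
$$

The disparity is the largest difference between two groups in the following rates:

- Demographic Parity (DP): $\Pr_z[f=1]$.
- Equal Opportunity (EOp): $\Pr_z[f=1\mid y=1]$.
- Equalized Odds (EOd): both $\Pr_z[f=1\mid y=1]$ and $\Pr_z[f=0\mid y=0]$.

As in [1], these rates are not conditioned on $f\ne\bot$. Except in Theorem 4.2, $\mathcal X$ is finite and each $\mathcal D_z$ is listed with rational weights, as a training set would be.

## 3 Method

### 3.1 Problem Formulation

We work with a general form of (1). Fix finite sets $\mathcal S$ of *marks*, $\mathcal Y$ of labels, $\mathcal A$ of benchmark decisions and $\mathcal B$ of output decisions. Each feature value has a known mark $h(x)\in\mathcal S$. In (1), the mark is the baseline's prediction.

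A person's *type* is $t=(h(x),y)\in\mathcal T=\mathcal S\times\mathcal Y$, and $s(t)$ denotes its mark. The *table* $M_z(f)$ is the joint law of the type and the decision under $\mathcal D_z$. We write $\Delta(\cdot)$ for the probability simplex. For a randomized classifier $p:\mathcal X\to\Delta(\mathcal A)$, the table $M_z(p)$ is linear in $p$.

Each group has a given *kind* $j(z)$, which records data such as its base rate and baseline error. A **specification** assigns two objects to each kind $j$.

**Promise.** This is a rational polytope $P_j\subseteq\Delta(\mathcal T\times\mathcal A)$, computable from $j$ in polynomial time. A classifier *meets the promise* if its table on each group $z$ lies in $P_{j(z)}$. We assume *nondegeneracy*: for some $\kappa>0$, every $P_j$ contains a table $c_j^\circ$ whose entries are all at least $\kappa$.

**Tests.** These are finitely many vectors $\theta^\xi\in[-1,1]^{\mathcal T\times\mathcal B}$, depending continuously on a parameter $\xi$ in a compact metric space $\Xi$. All groups share $\xi$, which is how parity is expressed. Let $L_j^\xi(m)$ be the maximum of $\langle\theta^\xi,m\rangle$ over the tests of kind $j$. The *violation* of $f:\mathcal X\to\mathcal B$ is

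$$
\operatorname{viol}(f)=\min_{\xi\in\Xi}\ \max_z\ L^\xi_{j(z)}\big(M_z(f)\big).
$$

Appendix A writes (1) as $\operatorname{viol}(f)\le0$ and lists other examples.

### 3.2 Two-Stage Procedure

A *rule* is any map $\rho:\mathcal S\times\Delta(\mathcal A)\to\mathcal B$. A *profile* is a finitely supported law $\nu$ of pairs $(t,p)\in\mathcal T\times\Delta(\mathcal A)$. It describes how one group might look to a randomized classifier, and it has two tables:

- Before rounding, $\bar\nu$ is the law of $(t,a)$ with $a\sim p$.
- After rounding, $\rho\nu$ is the law of $(t,\rho(s(t),p))$.

The profile is *admissible* for kind $j$ if $\bar\nu\in P_j$. Define

$$
\mathsf R(\xi,\rho)=\sup_j\ \sup_{\nu:\ \bar\nu\in P_j}L_j^\xi(\rho\nu),
\qquad
\mathsf R^*=\min_{\xi,\rho}\mathsf R(\xi,\rho).
$$

The minimum is attained at some $(\xi^*,\rho^*)$ by Lemma B.2. Given an accuracy $\gamma\in(0,1)$, fix a finite rational $(\gamma\kappa/12)$-net of $\Delta(\mathcal A)$ in $\ell_1$. Let $[p]$ be a nearest net point to $p$, with ties broken in a fixed order.

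**Stage I: Linear Programming.** Find a randomized classifier $p$ that meets the promise.

**Stage II: Lookup.** Output $f(x)=\rho^*\big(h(x),[p(x)]\big)$.

Stage II is a finite table that depends only on the specification and $\gamma$. It is not fitted to data.

## 4 Theoretical Analysis: Efficient Feasibility

**Which guarantees can a polynomial-time algorithm deliver, and how much abstention do they require?**

### 4.1 Optimality

**Theorem 4.1 (Exact Threshold).** *Fix a specification and $\gamma\in(0,1)$.*

*(a) Whenever some randomized classifier meets the promise, the two-stage procedure returns in polynomial time a deterministic $f$ with $\operatorname{viol}(f)\le\mathsf R^*+\gamma$.*

*(b) It is NP-hard to distinguish instances where a deterministic $g:\mathcal X\to\mathcal A$ meets the promise from instances where every $f:\mathcal X\to\mathcal B$ has $\operatorname{viol}(f)>\mathsf R^*-\gamma$.*

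Part (b) applies to every polynomial-time method, including one that uses all training labels and fits an arbitrary surrogate. In the worst case, knowing that a deterministic solution exists is worth no more to such a method than knowing that a randomized one exists.

The proof assigns each good function on a long code a convex set of linear certificates. Their total weight is bounded independently of the code length. A certificate with only small coefficients would yield a rule with value below $\mathsf R^*$, so every certificate has a large coefficient. Convexity then gives one distribution on coordinates that correlates with all the certificates, and this decodes a labeling.

### 4.2 Generalization

Let $\mathcal X$ be arbitrary, with $h$ and the kinds given. Let $\mathcal H\subseteq\mathcal A^{\mathcal X}$ be a class such that, for each $a$, the sets $\{x:g(x)=a\}$ with $g\in\mathcal H$ have VC dimension at most $d$. We make the usual measurability assumptions. A cost-sensitive oracle minimizes $\sum_i \mathrm{cost}_i(g(x_i))$ over $g\in\mathcal H$.

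**Theorem 4.2 (Test-Time Guarantee).** *Suppose a mixture of members of $\mathcal H$ meets the promise on the population, and let $\beta\in(0,1/2)$. Using*

$$
O\!\left(\frac{d+\log(k/\beta)}{\gamma^2}\right)\text{ samples per group}
\quad\text{and}\quad
O\!\left(\frac{\log(2k/\gamma)}{\gamma^2}\right)\text{ oracle calls},
$$

*one can compute a deterministic $f$ whose population violation is at most $\mathsf R^*+\gamma$ with probability $1-\beta$. The constants depend only on $|\mathcal T|$, $|\mathcal A|$ and $\kappa$.*

### 4.3 Required Abstention Rate

We return to (1) and fix a rational $e\in(0,1/2)$. Call an instance **$e$-solvable** if some deterministic $g:\mathcal X\to\{0,1\}$ has the following properties:

- Its disparity is zero.
- Its error on each group $z$ is at most $e_z$.
- Its error rates are at most $e$ in each group. For EOp and EOd, this means the false positive and false negative rates. For DP, it means the overall error.

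Such an instance satisfies (1) with $\delta=\varepsilon=\eta=0$.

Take rational $\delta,\varepsilon\in[0,1)$ and $\eta\ge0$. Call this triple **attainable** if a polynomial-time algorithm finds a solution of (1) on every $e$-solvable instance. Put

$$
e'=(1+\eta)e,\qquad \Lambda=e\left(1+\frac1\eta\right),
$$

with $\Lambda=\infty$ when $\eta=0$.

**Theorem 4.3 (Equal Opportunity and Equalized Odds).** *Assume $\mathrm P\ne\mathrm{NP}$ and $(1-\delta)(1-e')>e$. The triple is attainable exactly under the following conditions.*

| | $\eta<1$ | $\eta\ge1$ |
|---|---|---|
| EOp | $\min\{\delta,\varepsilon\}\ge\Lambda$ | $\varepsilon\ge\Lambda$ |
| EOd | $\min\{\delta,\varepsilon\}\ge\Lambda$ | $\varepsilon\ge2e$ |

The side condition says that (1) demands correct answers for more than a fraction $e$ of a group whose baseline error is $e$.

**Theorem 4.4 (Demographic Parity).** *Assume $\mathrm P\ne\mathrm{NP}$ and $(1-\delta)(1-e')>3/4$.*

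*(a) For $\varepsilon<3e$, the triple is attainable under DP exactly when it satisfies the EOd conditions above.*

*(b) For $\eta=0$, no $\varepsilon<4e$ is attainable, even on instances where every $e_z=e$.*

In (b), the baseline differs from $g$ on at most a fraction $2e$ of each group, so its own disparity is at most $4e$. Under strict no harm, no efficient method therefore has a better worst-case guarantee than returning the baseline.

**Example 4.5.** Take EOd with $e=2\%$. If group errors may double, then disparity $4\%$ is attainable without abstention. If they may rise by half, both $\delta$ and $\varepsilon$ must be at least $6\%$. If they may rise by a tenth, both must be at least $22\%$. If they may not rise, the problem is NP-hard even for $\delta=\varepsilon=95\%$. The integer program of [1] is feasible without abstention in all four cases.

## 5 Conclusion

Under linear group constraints, rounding a randomized classifier pointwise gives the best worst-case guarantee available to an efficient algorithm with deterministic output. For fairness without harm, this fixes the required abstention rate at $e(1+1/\eta)$ when $\eta<1$.

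Our results concern feasibility, and do not treat the additional objective of minimizing overall error. We also have no closed form for $\mathsf R^*$ when the benchmark itself abstains, or for the DP threshold when $\varepsilon\ge3e$ and $\eta>0$. Theorem 4.1 still applies to such specifications.

## Appendix A: Fairness Notions

Let the kind of group $z$ record $e_z$ and, for EOp and EOd, its base rate $\tau_z$, taken to be bounded away from $0$ and $1$. Then $a_z$, $w_z$ and each fairness rate are linear in the table. Constants are linear too, because the entries sum to one.

Rates differ pairwise by at most $\varepsilon$ exactly when they lie in a common interval $[\xi,\xi+\varepsilon]$ with $\xi\in[0,1]$. So (1) is expressed by the tests

$$
\xi-\mathrm{rate}_z,\qquad \mathrm{rate}_z-\xi-\varepsilon,\qquad a_z-\delta,\qquad w_z-(1+\eta)e_z(1-a_z),
$$

scaled by a common positive constant. EOd uses two coordinates of $\xi$.

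Predictive parity and rates conditioned on $f\ne\bot$ fit after clearing denominators. Multiclass decisions and prediction sets only change $\mathcal Y$, $\mathcal A$ and $\mathcal B$. Putting the label into the mark gives a label-aware integer program over weighted, overlapping groups.

## Appendix B: Proofs

### B.1 Notation and Tools

Distances between tables are in $\ell_1$. Each $L_j^\xi$ is $1$-Lipschitz and takes values in $[-1,1]$. We use two published results.

**Label Cover [18, 19].** An instance is a bipartite graph $(U,V,E)$ without isolated vertices, with a map $\pi_{uv}:[N]\to[N']$ on each edge. A labeling $\ell$ satisfies the edge $uv$ if $\pi_{uv}(\ell(u))=\ell(v)$. For every $s_0>0$ there are $N,N'$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where none satisfies more than a fraction $s_0$.

**Hoffman's bound [20].** For every matrix $C$ there is a constant $H$ such that, for all $x$ and all $d$ with $\{c:Cc\le d\}$ nonempty,

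$$\operatorname{dist}(x,\{c:Cc\le d\})\le H\|(Cx-d)_+\|_1.$$

**Lemma B.1 (Repair).** *Let $\lambda\in(0,1)$, let $c\in P_j$, and let $m$ be a table with $\|m-c\|_1\le\lambda\kappa$. Then*

$$
m'=c_j^\circ+\frac{1-\lambda}{\lambda}(c-m) \tag{2}
$$

*is a table, and $(1-\lambda)m+\lambda m'\in P_j$. Consequently, every profile with $\operatorname{dist}(\bar\nu,P_j)\le\lambda\kappa$ satisfies $L_j^\xi(\rho\nu)\le\mathsf R(\xi,\rho)+2\lambda$.*

*Proof.* The entries of $m'$ sum to one and are at least $\kappa-(1-\lambda)\kappa\ge0$. Also,

$$(1-\lambda)m+\lambda m'=(1-\lambda)c+\lambda c_j^\circ\in P_j.$$

For the last claim, take $m=\bar\nu$ and view $m'$ as a profile supported on vertices of $\Delta(\mathcal A)$. Then $\nu'=(1-\lambda)\nu+\lambda m'$ is admissible, and $\|\rho\nu-\rho\nu'\|_1\le2\lambda$. ∎

**Lemma B.2 (Compactness).** *The minimum defining $\mathsf R^*$ is attained. For every $b<\mathsf R^*$ there is a finite set $J_0$ of kinds such that every $(\xi,\rho)$ has $L_j^\xi(\rho\nu)>b$ for some $j\in J_0$ and some $\nu$ admissible for $j$.*

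*Proof.* The space $\Xi\times\mathcal B^{\mathcal S\times\Delta(\mathcal A)}$ is compact in the product topology. For fixed $(j,\nu)$, the map $(\xi,\rho)\mapsto L_j^\xi(\rho\nu)$ is continuous, since it reads finitely many values of $\rho$. Hence $\mathsf R$ is lower semicontinuous and attains its minimum. The open sets $\{L_j^\xi(\rho\nu)>b\}$, over admissible pairs $(j,\nu)$, cover the space. Take a finite subcover. ∎

### B.2 Proof of Theorem 4.1

**Part (a).** Stage I is a linear program of polynomial size. Let $\nu_z$ be the law of $((h(x),y),[p(x)])$ under $\mathcal D_z$. Then $\|\bar\nu_z-M_z(p)\|_1\le\gamma\kappa/12$ and $M_z(f)=\rho^*\nu_z$. Apply Lemma B.1 with $\lambda=\gamma/2$.

**Part (b).** Put $\lambda=\gamma/4$, and take $J_0$ from Lemma B.2 at level $\mathsf R^*-\lambda$. Let $n_0$ be the total number of tests of kinds in $J_0$. Let $H$ be a Hoffman constant valid, for every $j\in J_0$, for the system "$c\in P_j$ and $c$ has a prescribed $\mathcal T$-marginal". Set

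$$
\alpha=\frac{\lambda\kappa}{1+2H},\qquad K=\frac4\alpha,\qquad \zeta=\frac{\lambda^2}{n_0|\mathcal T|K}.
$$

We reduce from Label Cover with $s_0<\zeta/(n_0K)$. All these constants are fixed before $N$ and $N'$.

*Step 1: the instance.* Start with all triples $(u,s,\mathbf a)\in U\times\mathcal S\times\mathcal A^N$ and $(v,s,\mathbf a')\in V\times\mathcal S\times\mathcal A^{N'}$. For every edge $uv$, identify $(v,s,\mathbf a')$ with $(u,s,\mathbf a'\circ\pi_{uv})$. Let $\mathcal X$ be the set of resulting equivalence classes. Each class has a well-defined mark $s$.

For $\mu\in\Delta(\mathcal T\times\mathcal A^N)$, let $\mu_i$ be the law of $(t,a_i)$. Define the nonempty rational polytope

$$
Q_j=\{\mu:\ \mu_i\in P_j\text{ for all }i\in[N]\}.
$$

For each $u\in U$, each $j\in J_0$ and each vertex $\mu$ of $Q_j$, create a group of kind $j$. It draws $((s,y),\mathbf a)\sim\mu$ and outputs the feature $(u,s,\mathbf a)$ with label $y$. Since $N$ and $N'$ are constants, the construction takes polynomial time.

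*Step 2: completeness.* Suppose $\ell$ satisfies every edge. Put $g(u,s,\mathbf a)=a_{\ell(u)}$ and $g(v,s,\mathbf a')=a'_{\ell(v)}$. This respects the identifications. The table of $g$ on the group $(u,j,\mu)$ is $\mu_{\ell(u)}\in P_j$, so $g$ meets the promise.

For soundness, suppose that some $f$ has $b:=\operatorname{viol}(f)\le\mathsf R^*-\gamma$. Fix a minimizing $\xi$ and omit it from the notation. Write $f_u(s,\mathbf a)=f(u,s,\mathbf a)$, and likewise $f_v$. By linearity, the bound at the vertices of $Q_j$ extends to the whole polytope. Thus every test $\theta$ of kind $j\in J_0$ satisfies

$$
\mathbb E_\mu\,\theta\big(t,f_u(s(t),\mathbf a)\big)\le b\qquad\text{for all }\mu\in Q_j. \tag{3}
$$

*Step 3: certificates of bounded weight.* A *certificate* for $F:\mathcal S\times\mathcal A^n\to\mathcal B$ gives, for each $j\in J_0$ and each test $\theta$ of kind $j$, vectors $\varphi^\theta_1,\dots,\varphi^\theta_n\in\mathbb R^{\mathcal T\times\mathcal A}$ such that:

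- **(C1)** $\langle\varphi^\theta_i,c\rangle\le0$ for all $i$ and all $c\in P_j$.
- **(C2)** $\sum_i\|\varphi^\theta_i\|_\infty\le K$.
- **(C3)** $\theta(t,F(s(t),\mathbf a))\le b+2\lambda+\sum_i\varphi^\theta_i(t,a_i)$ for all $t$ and $\mathbf a$.

We show that each $f_u$ has a certificate. Fix $j$ and $\theta$. For any $\mu\in\Delta(\mathcal T\times\mathcal A^N)$, put $D(\mu)=\max_i\operatorname{dist}(\mu_i,P_j)$. We claim that

$$
\mathbb E_\mu\,\theta\big(t,f_u(s(t),\mathbf a)\big)\le b+2\lambda+\frac2\alpha D(\mu). \tag{4}
$$

If $D(\mu)>\alpha$, this follows from $\theta\le1$ and $b\ge-1$.

Otherwise, choose $c_i\in P_j$ within distance $\alpha$ of $\mu_i$. The $\mu_i$ share a $\mathcal T$-marginal, so the $\mathcal T$-marginals of $c_i$ and $c_1$ differ by at most $2\alpha$. Hoffman's bound gives $\tilde c_i\in P_j$ with the same $\mathcal T$-marginal as $c_1$ and

$$\|\tilde c_i-\mu_i\|_1\le(1+2H)\alpha=\lambda\kappa.$$

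Apply (2) to each pair $(m,c)=(\mu_i,\tilde c_i)$. The resulting tables $m_i'$ again share a $\mathcal T$-marginal. Let $\mu'$ draw $t$ from that marginal, and then draw each $a_i$ independently from $m_i'(\cdot\mid t)$. By Lemma B.1, $(1-\lambda)\mu+\lambda\mu'\in Q_j$. This mixture is within $2\lambda$ of $\mu$, so (3) proves (4).

Now let $i$ attain $D(\mu)$. By duality there is $\psi$ with $\|\psi\|_\infty\le1$ such that

$$D(\mu)=\langle\psi,\mu_i\rangle-r,\qquad\text{where } r=\max_{c\in P_j}\langle\psi,c\rangle\in[-1,1].$$

Set $\varphi_i=(2/\alpha)(\psi-r\mathbf 1)$, and set the other vectors to zero. This choice satisfies (C1) and (C2). By (4), it also satisfies

$$
\mathbb E_\mu\Big[\theta\big(t,f_u(s(t),\mathbf a)\big)-b-2\lambda-\sum_{i}\varphi_{i}(t,a_{i})\Big]\le0.
$$

The left side is affine in $\mu$ and in $\varphi$ separately, and (C1) and (C2) define a compact convex set. By the minimax theorem, a single $\varphi$ works for every $\mu$. Taking $\mu$ to be a point mass gives (C3).

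*Step 4: certificates pass along edges.* Let $\varphi$ be a certificate for $f_u$, and let $\pi=\pi_{uv}$. Define

$$(\pi\varphi)^\theta_l=\sum_{i:\,\pi(i)=l}\varphi_i^\theta.$$

Conditions (C1) and (C2) are preserved. So is (C3), because $f_v(s,\mathbf a')=f_u(s,\mathbf a'\circ\pi)$. Hence $\pi\varphi$ is a certificate for $f_v$. The set $\mathcal K_v$ of all certificates for $f_v$ is therefore nonempty, and by definition it is compact and convex.

*Step 5: every certificate has a large entry.* Suppose that some $\varphi\in\mathcal K_v$ has all entries in $[-\zeta,\zeta]$. Given $p\in\Delta(\mathcal A)$, draw $\mathbf a'\sim p^{\otimes N'}$. For each $\theta$ and $t$,

$$
\operatorname{Var}\Big(\sum_l\varphi_l^\theta(t,a'_l)\Big)\le\sum_l\|\varphi_l^\theta\|_\infty^2\le\zeta K.
$$

These $n_0|\mathcal T|$ variances sum to at most $\lambda^2$. So there is an outcome $\mathbf a'(p)$ at which every one of these sums is within $\lambda$ of its mean. Define the rule $\rho(s,p)=f_v(s,\mathbf a'(p))$. By (C3),

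$$
\theta\big(t,\rho(s(t),p)\big)\le b+3\lambda+\sum_l\sum_{a\in\mathcal A}p(a)\,\varphi_l^\theta(t,a).
$$

Average this over any profile $\nu$ admissible for the kind of $\theta$. By (C1),

$$
\langle\theta,\rho\nu\rangle\le b+3\lambda+\sum_l\langle\varphi_l^\theta,\bar\nu\rangle\le b+3\lambda\le\mathsf R^*-\lambda.
$$

This holds for all tests of all kinds in $J_0$, which contradicts the choice of $J_0$.

*Step 6: decoding.* By Step 5, $\mathcal K_v$ is disjoint from the closed $\ell_\infty$ ball of radius $\zeta$. Separating these convex sets gives a vector $\Psi^v$ with

$$
\|\Psi^v\|_1=1,\qquad\langle\Psi^v,\varphi\rangle\ge\zeta\quad\text{for all }\varphi\in\mathcal K_v.
$$

A subscript $l$ or $i$ now denotes the block of all entries with that coordinate index, across all tests.

Give $v$ the label $l$ with probability $\|\Psi^v_l\|_1$. For each $u$, fix one certificate $\varphi^u$ for $f_u$. By (C2), $\sum_i\|\varphi_i^u\|_\infty\le n_0K$. We can therefore give $u$ the label $i$ with probability at least $\|\varphi^u_i\|_\infty/(n_0K)$. Make all these choices independently.

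For each edge $uv$, with $\pi=\pi_{uv}$, Step 4 gives

$$
\zeta\le\langle\Psi^v,\pi\varphi^u\rangle=\sum_i\langle\Psi^v_{\pi(i)},\varphi^u_i\rangle\le\sum_i\|\Psi^v_{\pi(i)}\|_1\,\|\varphi_i^u\|_\infty.
$$

Each edge is thus satisfied with probability at least $\zeta/(n_0K)>s_0$. Some labeling satisfies more than a fraction $s_0$ of the edges, which proves soundness. ∎

### B.3 Proof of Theorem 4.2

Let $\alpha=\gamma\kappa/12$, and let $\widehat M_z$ denote the empirical table. Each table entry is the probability of a set from a class of VC dimension at most $d$. For such a class, $O((d+\log(1/\beta))/\alpha^2)$ samples give uniform error $\alpha$ with probability $1-\beta$ [21]. By a union bound over entries and groups, the stated sample size gives

$$\|\widehat M_z(g)-M_z(g)\|_1\le\alpha\qquad\text{for all }z\text{ and all }g\in\mathcal H.$$

The same bound then holds for mixtures.

Consider a zero-sum game. The minimizer picks $g\in\mathcal H$. The maximizer picks a group $z$ and a vector $\psi$ from an $\alpha$-net of $[-1,1]^{\mathcal T\times\mathcal A}$ in $\ell_\infty$. The payoff is

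$$
\langle\psi,\widehat M_z(g)\rangle-\max_{c\in P_{j(z)}}\langle\psi,c\rangle\ \in[-2,2].
$$

The promised mixture shows that the value of the game is at most $\alpha$. A best response for the minimizer is one oracle call.

If the maximizer has $n$ actions and runs multiplicative weights, the average of $O(\log(n)/\alpha^2)$ best responses is within $\alpha$ of optimal [22]. Here $\log n=O(\log(2k/\gamma))$. We obtain a mixture $p$ all of whose payoffs are at most $2\alpha$.

Passing from the net to the whole cube costs at most $2\alpha$, so $\operatorname{dist}(\widehat M_z(p),P_{j(z)})\le4\alpha$. Passing to the population and replacing $p(x)$ by $[p(x)]$ cost $\alpha$ each. The resulting profile has its table within $6\alpha=\gamma\kappa/2$ of $P_{j(z)}$. Apply Stage II, and then Lemma B.1 with $\lambda=\gamma/2$. ∎

### B.4 Proof of Sufficiency in Theorems 4.3 and 4.4

The conditions defining $e$-solvability are linear. Linear programming therefore finds $p:\mathcal X\to[0,1]$ satisfying them, where $p(x)$ is the probability of predicting $1$. Put $q=|p(x)-y|$ and $q_z=\mathbb E_z\,q$, so that $q_z\le\min\{e,e_z\}$.

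Let $\sigma=\eta/(1+\eta)$ for EOp, and let $\sigma=\min\{\eta/(1+\eta),1/2\}$ for EOd and DP. The stated conditions give $e/\sigma\le\varepsilon<1$, so $\sigma>e$. Define

$$
f(x)=\begin{cases}1&\text{if }p(x)\ge1-\sigma,\\ \bot&\text{if }\sigma<p(x)<1-\sigma,\\ 0&\text{otherwise.}\end{cases}
$$

A wrong prediction requires $q\ge1-\sigma$, and an abstention requires $q>\sigma$. Hence

$$(1-\sigma)w_z+\sigma a_z\le q_z.$$

**Abstention.** If $\eta\ge1$, then $a_z=0$. Otherwise, $a_z\le e/\sigma=\Lambda\le\delta$.

**No harm.** Since $\sigma\ge q_z$,

$$
w_z\le\frac{q_z-\sigma a_z}{1-\sigma}\le\frac{q_z(1-a_z)}{1-\sigma}\le(1+\eta)e_z(1-a_z).
$$

**Disparity.** If $y=1$ and $f\ne1$, then $q>\sigma$. By Markov's inequality, every true positive rate lies in $[1-e/\sigma,1]$. When $\sigma\le1/2$, the event $y=0$, $f\ne0$ likewise forces $q\ge\sigma$, so the same holds for true negative rates.

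For DP we have $\sigma\le1/2$, and we claim that

$$-\frac{1-\sigma}{\sigma}\,q\ \le\ \mathbf 1[f=1]-p\ \le\ q.$$

If $\mathbf 1[f=1]=y$, the middle term is $\pm q$. If $y=0$ and $f=1$, it is $1-q$, with $q\ge1/2$. If $y=1$ and $f\ne1$, it is $-(1-q)$, with $q>\sigma$. The claim holds in each case. Since $\mathbb E_z\,p$ is the same for all groups, the acceptance rates lie in an interval of length $e/\sigma\le\varepsilon$. ∎

### B.5 Proof of Necessity in Theorem 4.3

Here and in B.6, take $\mathcal S=\mathcal Y=\mathcal A=\{0,1\}$, $\mathcal B=\{0,1,\bot\}$, and the tests of Appendix A. The promise will imply $e$-solvability with every $e_z=e$.

Call $\rho$ *valid* if $\mathsf R(\xi,\rho)\le0$ for some $\xi$. If no rule is valid, then $\mathsf R^*>0$ by Lemma B.2. Theorem 4.1(b) then makes it NP-hard to distinguish $e$-solvable instances from instances where (1) has no solution. Solutions of (1) can be checked efficiently, so the triple is not attainable. It therefore suffices to derive the stated conditions from a valid rule.

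On every admissible profile, a valid rule has abstention $a\le\delta$ and wrong mass $w\le e'(1-a)$. It is thus correct on mass at least $(1-\delta)(1-e')$. Its fairness rates on any two admissible profiles differ by at most $\varepsilon$. We write atoms of profiles as $(s,y,p)$.

**The promise.** Suppose first that $\varepsilon<\Lambda$. Choose a rational $p_0>e$ slightly below $\min\{1-e,1/(1+\eta)\}$, so that $\varepsilon(1-p_0)<e$. This is possible because $\varepsilon<1$, $\varepsilon\eta/(1+\eta)<e$ and $e'<1$. The side condition gives $e'<1-e$, and we also have $e'<e/p_0$. So we can fix a rational $\tau_0\in(0,e]$ with

$$
(1-\tau_0)\min\{e/p_0,\,1-e\}>e'. \tag{5}
$$

If instead $\varepsilon\ge\Lambda$, put $\tau_0=e$.

The kinds are the rational base rates $\tau\in[\tau_0,1-\tau_0]$. The polytope $P_\tau$ requires base rate $\tau$, baseline error $e$, and benchmark false positive and false negative rates both equal to $e$. Nondegeneracy follows by letting the baseline and the benchmark err independently with probability $e$.

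**The profiles.** Let $I=\mathbb Q\cap[e,1-e]$. For $p,p'\in I$, define $G(p,p')$ as follows.

| Atom | $(0,1,p)$ | $(1,1,1)$ | $(0,0,p')$ | $(0,0,0)$ |
|---|---|---|---|---|
| Mass | $e$ | $1-p-e$ | $ep/p'$ | $p-ep/p'$ |

Its base rate is $1-p$, its baseline error is $e$, and both benchmark error rates are $e$. It is therefore admissible.

In $G(1-e,e)$, the atom $(0,0,e)$ has mass $1-e$ and contains all the negatives. A valid rule is correct on mass greater than $e$. Hence $\rho(0,e)=0$, and this profile has true negative rate $1$. Its mirror image, with mass $1-e$ at $(1,1,1-e)$ and mass $e$ at $(1,0,e)$, has true positive rate $1$ for the same reason.

Every admissible profile therefore has true positive rate at least $1-\varepsilon$. Under EOd, the same holds for the true negative rate.

In $G(p,p')$, the first atom is a fraction $e/(1-p)$ of the positives, and the third is a fraction $e/p'$ of the negatives. For $p\in I$, this gives

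$$
\varepsilon(1-p)<e\ \Longrightarrow\ \rho(0,p)=1,
\qquad\text{and under EOd,}\quad
\varepsilon p<e\ \Longrightarrow\ \rho(0,p)=0. \tag{6}
$$

**Disparity.** Taking $p=1/2$ in (6) shows that $\varepsilon\ge2e$ under EOd.

Now suppose $\varepsilon<\Lambda$, under either notion. Then $\rho(0,p_0)=1$ by (6). Consider a profile with base rate $\tau_0$ in which the baseline errs on a fraction $e$ of each class. Give all positives $p=1-e$. Give a fraction $e/p_0$ of the negatives $p=p_0$, and give the rest $p=0$. Among the negatives, assign mark $0$ first to those with $p=p_0$.

This profile is admissible, and its wrong mass is at least the left side of (5). That contradicts $w\le e'$. Hence $\varepsilon\ge\Lambda$, and in particular $\eta>0$.

**Abstention.** Let $\eta<1$, and put

$$
p_-=\sup\{p\in I:\rho(0,p)=0\},\qquad p_+=\inf\{p\in I:\rho(0,p)=1\}.
$$

The first set contains $e$, and the second contains $1-e$ by (6).

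If $\rho(0,p)=0$ and $\rho(0,p')=1$, then $G(p,p')$ has $w\ge e(1+p/p')$. Validity forces $p\le\eta p'$, so $p_-\le\eta p_+<p_+$.

On mark $0$, the rule abstains throughout $I\cap(p_-,p_+)$. Take $p\uparrow p_+$ and $p'\downarrow p_-$ within this set. The profiles $G(p,p')$ give

$$
\delta\ge e\left(1+\frac{p_+}{p_-}\right)\ge\Lambda. \qquad\blacksquare
$$

### B.6 Proof of Necessity in Theorem 4.4

The side condition gives $e<1/4$. Use a single kind, whose promise requires baseline error $e$, benchmark error $e$, and benchmark acceptance rate $1/2$. A uniform label with independent errors shows nondegeneracy. A valid rule must be correct on every atom of mass at least $1/4$ in an admissible profile.

Describe $p$ by the flip probability $u=|p-s|$. Say that the rule *keeps* $(s,u)$ if it outputs $s$, and *flips* $(s,u)$ if it outputs $1-s$. For $u,u'\in[4e,1]$, let $F(s,u;s',u')$ be the following profile:

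- Mass $e$ has mark $s$, label $1-s$ and flip probability $u$.
- Mass $eu/u'\le1/4$ has mark and label $s'$, and flip probability $u'$.
- The remaining mass is divided between $(0,0,0)$ and $(1,1,1)$ so that $\mathbb E\,p=1/2$.

The division is possible because the first two masses sum to less than $1/2$. The benchmark error is $e(1-u)+eu=e$, so the profile is admissible.

In $F(0,1;1,1)$, each of the last two atoms has mass $1/2-e>1/4$, so the rule is correct on both. In $F(s,1;s,4e)$, the second atom has mass $1/4$, so the rule keeps $(s,4e)$ for both marks.

Call the acceptance rate minus $1/2$ the *shift*. It equals $\mathbb E[\mathbf 1[\rho=1]-p]$, and only the first two atoms contribute to it. Direct calculation gives:

- $F(1,1;1,4e)$ has shift $2e$ if $(1,1)$ is kept, and shift $e$ otherwise.
- $F(0,1;0,4e)$ has shift $-e$ if $(0,1)$ is flipped, and shift $-2e$ otherwise.

**Part (a).** These two profiles show that $\varepsilon\ge2e$, which settles the case $\eta\ge1$. Since $\varepsilon<3e$, they also show that $(0,1)$ is flipped.

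Let $\eta<1$. Within $[4e,1]$, let $u_s$ be the supremum of the values kept for mark $s$. Let $u_+$ be the infimum of the values flipped for mark $0$.

If $(s,u)$ is kept and $(0,u')$ is flipped, then $F(s,u;0,u')$ has $w\ge e(1+u/u')$. Hence $4e\le u_s\le\eta u_+<u_+$ for both marks, and in particular $\eta>0$.

On mark $0$, the rule abstains throughout $(u_0,u_+)$. The profiles $F(0,u;0,u')$ with $u\uparrow u_+$ and $u'\downarrow u_0$ give $\delta\ge e(1+u_+/u_0)\ge\Lambda$.

If $u<u_+$ and $u'>u_1$, then neither of the first two atoms of $F(0,u;1,u')$ is accepted. Its shift is

$$-eu-\frac{eu}{u'}(1-u')=-\frac{eu}{u'}.$$

As $u\uparrow u_+$ and $u'\downarrow u_1$, this tends to $-eu_+/u_1\le-e/\eta$. Another admissible profile has shift at least $e$, so $\varepsilon\ge\Lambda$.

**Part (b).** Let $\eta=0$. In $F(0,4e;s',u')$, the first atom is kept and already contributes wrong mass $e$. The constraint $w\le e(1-a)$ then forces the second atom to be kept, for every $s'$ and $u'$.

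In particular, $(0,1)$ and $(1,1)$ are both kept. The two profiles listed before part (a) then have shifts $2e$ and $-2e$, so $\varepsilon\ge4e$. ∎
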